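# Delay-Induced Amplification in Formation Maneuver Control over Multi-Layer Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**—This article asks how far a multi-layer formation held together by displacement constraints can extend beyond its leaders when its links have unknown constant delays. Consider a follower $R$ sensing ranges outside the convex hull of the leaders. Suppose first that each follower directly tracks the weighted position of its neighbors, as in the scheme of Fang, Xie, and Li. For almost all delays, however small, the $H_\infty$ gain from a translation of the leaders to this follower is at least $\mu^R$, where $\mu=3.591\ldots$. This holds for every multi-layer formation, and the base $\mu$ is optimal. For maneuvers of rate at most $\sigma$ and delays at most $\bar\tau$, with $\theta=\sigma\bar\tau\le1$, the best worst-case gain grows as $\exp(\Theta(\sqrt\theta R))$. Suppose next that the followers use arbitrary stable linear filters that are holomorphic and uniformly bounded on $|s|\le\sigma$. A follower of depth $L$ then has worst-case gain at least $\frac14\exp(c\theta R^2/L)$, where $c$ depends only on the filter bound. Once $L$ exceeds a fixed multiple of $R$, suitable formations attain this bound up to the constant $c$ and a factor $O(R)$.

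## I. Introduction

Formation maneuver control lets a few leaders translate, rotate, and scale a large team. In affine schemes [2], [3], each follower holds a fixed affine combination of the positions of its neighbors, so the maneuver parameters never have to be transmitted. Fang, Xie, and Li [1] combine such displacement constraints with network localization. Their followers are arranged in a multi-layer $d+1$-rooted graph, receive position and velocity estimates from earlier agents, and converge in finite time for any number of layers.

This leads to a question about size: *how far beyond its leaders can such a formation extend if the links are slightly delayed?* Stability gives no limit, because a cascade of stable systems remains stable under every delay. However, an agent outside the convex hull of its neighbors needs a negative weight [4], and delays disturb the cancellation between positive and negative weights. Two difficulties arise: (i) a lower bound must hold however the designer places and connects the agents; (ii) it should also survive a redesign in which every follower filters its inputs differently.

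The closest results concern string stability and are compared in Table I. Exponential amplification is known for double integrators with identical linear controllers on chains [5] and directed trees [6]. Impossibility results for chains also cover heterogeneous linear controllers [7] and identical nonlinear controllers [8]. These results rest on the vehicle dynamics and the spacing policy. They do not apply to the single integrators of [1], which can follow a predecessor at a fixed offset with gain one under any delay. For acyclic graphs, [9] gives upper bounds on leader-to-formation gains. Recent work on large affine formations optimizes sparsity and convergence speed on undirected graphs [10]. We know of no lower bound on delay-induced amplification that covers all multi-layer formations.

**Table I. Results on amplification in large formations.**

| Results | Network | Setting | Conclusion |
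|---|---|---|---|
| [5], [6] | Chains, directed trees | Double integrators, identical linear controllers | Exponential growth |
| [7], [8] | Chains | Vehicles with local information | Lower bounds |
| [9] | Acyclic graphs | Given controllers | Upper bounds |
| This article | All multi-layer formations in $\mathbb R^d$ | Displacement constraints, uncertain delays | Exponential lower bounds, matching designs |

With $R$, $L$, and $\theta$ as in the abstract, we prove the following.

1. Under direct tracking, the optimal growth of the worst-case gain with $R$ has base exactly $\mu$ if $\theta\ge\pi$, and exponent of order $\sqrt\theta$ if $\theta\le1$ (Theorems 1 and 2).
2. For uniformly bounded stable linear filters and $\theta\le1$, the worst-case gain is at least $\frac14\exp(c\theta R^2/L)$ (Theorem 3). Mismatched time constants have the same effect without any delay (Corollary 1).
3. On suitably chosen formations, two filter designs match the order of this exponent. One treats $L\approx 2R$. The other treats every $L\ge CR$, up to a prefactor $O(R)$ (Theorems 4 and 5).

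Section II states the problem, and Section III prepares a test profile and a family of chain formations. Sections IV and V treat direct tracking and linear filtering. Section VI gives numerical examples, and Section VII concludes. The Appendix shows that two-way communication removes the exponential growth.

## II. Problem Statement

### A. Notations

Let $(\mathcal G,r)$ be a nominal formation of $n$ agents in $\mathbb R^d$, $d\ge2$, with leader set $\mathcal V_l=\{1,\dots,m\}$ and follower set $\mathcal V_f=\{m+1,\dots,n\}$. Follower $i$ receives information from its neighbor set $\mathcal N_i$. Lengths are measured in units of the sensing range. We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\jmath=\sqrt{-1}$.

**Assumption 1.** For each $i\in\mathcal V_f$ and $j\in\mathcal N_i$, we have $j<i$ and $\|r_j-r_i\|\le1$. The real weights $a_{ij}$ satisfy
$$\sum_{j\in\mathcal N_i}a_{ij}=1,\qquad \sum_{j\in\mathcal N_i}a_{ij}r_j=r_i. \tag{1}$$

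Equation (1) is the localizable displacement constraint of [1], with $a_{ij}=w_{ij}/w_{ii}$. Our lower bounds need no other property of the formation. In our constructions there are $d+1$ leaders, and each follower has $d+1$ neighbors that are not on a hyperplane. After any $d$ agents are deleted, every remaining follower still has an earlier neighbor, and hence a path to a leader. These graphs are therefore multi-layer $d+1$-rooted in the sense of [1].

**Definition 1.** The *reach* $R_i$ of agent $i$ is the distance from $r_i$ to the convex hull of the nominal leader positions. Its *depth* $L_i$ is the number of edges in a longest path from $i$ to a leader.

Assumption 1 gives $R_i\le L_i$. All lower bounds below are stated for followers with $R_i>0$.

### B. Delayed Closed Loop and Objective

Let the leaders perform a pure translation, $p_l(t)=r_l+\delta(t)$. All data that follower $i$ uses about neighbor $j$, whether communicated or measured, refer to the state of $j$ at time $t-\tau_{ij}$. The delays $\tau_{ij}\in[0,\bar\tau]$ are constant and unknown, and $\bar\tau>0$.

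Let $\hat p_j$ be the position estimate of agent $j$, and put $\zeta_i(t)=\sum_j a_{ij}\hat p_j(t-\tau_{ij})$. In both modes of [1], each of $\dot p_i$ and $\dot{\hat p}_i$ equals $\dot\zeta_i$ plus feedback terms. If the estimates of the neighbors are correct, the errors $p_i-\zeta_i$ and $\hat p_i-p_i$ obey the error equations in the proofs of [1, Theorems 2 and 3], wherever the control law is defined. These errors stay zero if they start at zero. By induction over $i$, a formation without initial errors therefore satisfies
$$p_i(t)=\sum_{j\in\mathcal N_i}a_{ij}\,p_j(t-\tau_{ij}). \tag{2}$$
We call (2) *direct tracking*.

More generally, follower $i$ may respond to neighbor $j$ through a $d\times d$ transfer matrix $F_{ij}(s)$ with $F_{ij}(0)=a_{ij}I_d$. This filter includes the follower's own dynamics, estimator, and controller. The transfer matrices from $\delta$ to $p_i-r_i$ are
$$Y_l(s)=I_d\quad(l\in\mathcal V_l),\qquad Y_i(s)=\sum_{j\in\mathcal N_i}F_{ij}(s)e^{-s\tau_{ij}}Y_j(s)\quad(i\in\mathcal V_f). \tag{3}$$
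Direct tracking is the case $F_{ij}\equiv a_{ij}I_d$. When all filters are multiples of $I_d$, we treat $Y_i$ as a scalar.

**Definition 2.** For a rate $\sigma>0$, put $\theta=\sigma\bar\tau$. The *maneuver gain* of follower $i$ is
$$\gamma_i=\sup\{\|Y_i(s)\|:\ \operatorname{Re}s\ge0,\ |s|\le\sigma,\ \text{all delays in }[0,\bar\tau]\}.$$

The corresponding maneuvers are $\delta(t)=\operatorname{Re}(e^{st}v)$ for $t\le0$, with $\|v\|=1$. Their $k$-th derivatives are bounded by $\sigma^k$ for all $k\ge0$. Without delays, direct tracking has gain one. For stable filters, a lower bound on $\gamma_i$ is also a lower bound on the worst-case $H_\infty$ norm of $Y_i$.

Our objective is to find how small $\gamma_i$ can be for a given reach when the designer chooses the formation.

## III. Test Profile and Chain Formations

### A. Test Profile

Fix a follower $i_0$ with reach $R>0$. Let $\bar r$ be the point of the leaders' convex hull nearest to $r_{i_0}$, and define
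$$\nu=(r_{i_0}-\bar r)/R,\qquad x_j=\nu^T(r_j-\bar r),\qquad x_{ij}=x_j-x_i.$$
Then $x_{i_0}=R$, and $x_l\le0$ for every leader. Assumption 1 gives
$$|x_{ij}|\le1\quad(j\in\mathcal N_i),\qquad \sum_{j\in\mathcal N_i}a_{ij}x_{ij}=0. \tag{4}$$

For $0<\lambda<1$, consider the convex $C^1$ function $f(x)=\cosh(\lambda\max\{x,0\})$. Put
$$f_j=f(x_j),\qquad \ell_{ij}=f(x_i)+f'(x_i)x_{ij}.$$
Thus $f_l=1$ for the leaders, and $f_{i_0}=\cosh(\lambda R)$.

**Lemma 1.** For every follower $i$ and every $j\in\mathcal N_i$,
$$\sum_{h\in\mathcal N_i}a_{ih}\ell_{ih}=f_i,\qquad (1-\lambda)e^{\lambda}f_j\le\ell_{ij}\le f_j,\qquad f_j-\ell_{ij}\le\lambda^2f_i. \tag{5}$$

*Proof.* The identity follows from (1) and (4), and $\ell_{ij}\le f_j$ follows from convexity.

Let $z=\lambda x_{ij}$ and $t_\pm=\frac12\big(1\pm\tanh(\lambda\max\{x_i,0\})\big)$. Then
$$\ell_{ij}=f_i\,[t_+(1+z)+t_-(1-z)],\qquad f_j\le f_i\,[t_+e^{z}+t_-e^{-z}].$$
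For $x_i>0$, the inequality is $f_j\le\cosh(\lambda x_j)$. For $x_i\le0$, it follows from $\max\{x_j,0\}\le|x_{ij}|$.

It remains to note that, for $|z|\le\lambda$,
$$e^z-1-z\le\lambda^2,\qquad (1+z)e^{-z}\ge(1-\lambda)e^\lambda.$$
The first bound follows from the exponential series. For the second, $(1+z)e^{-z}$ increases on $[-\lambda,0]$ and decreases on $[0,\lambda]$. Its left endpoint value is the smaller one, since $(1+\lambda)/(1-\lambda)\ge e^{2\lambda}$. ∎

### B. Chain Formations

Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis. Put $o_1=0$, and $o_l=\mathbf e_l$ for $l\ge2$. For an integer $N\ge2$, the formation $\mathcal C_N$ has agents $(k,l)$ at
$$r_{k,l}=(k\mathbf e_1+o_l)/N,\qquad 1-N\le k\le k_{\max},\quad 1\le l\le d,$$
where $k_{\max}$ is as large as needed. The agents are connected as follows.

- The leaders are $(0,1),\dots,(0,d)$ and $(-1,1)$.
- A follower with $k<0$ has all the leaders as neighbors.
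- A follower $(k,l)$ with $k\ge1$ has the neighbors $(k-1,1),\dots,(k-1,d)$ and $(k-N,l)$.

Every edge has length at most one, and no neighbor set lies on a hyperplane. For $k\ge1$, the weights are $N/(N-1)$ on $(k-1,l)$, $-1/(N-1)$ on $(k-N,l)$, and zero otherwise.

We abbreviate agent $(k,1)$ to $k$. For $k\ge1$, it has reach $k/N$ and depth at most $k+1$. For $k<-1$, its nonzero weights are $1+k$ and $-k$. Direct tracking on $\mathcal C_2$ gives
$$Y_k=2e^{-s\tau_k}Y_{k-1}-e^{-s\tau_k'}Y_{k-2},\qquad k\ge1, \tag{6}$$
with $\tau_k,\tau_k'\in[0,\bar\tau]$.

**Lemma 2.** Let $\operatorname{Re}s\ge0$, and let (6) hold with arbitrary initial values $Y_{-1},Y_0$. Put $M=\max_{-1\le h\le k}|Y_0+h(Y_0-Y_{-1})|$. Then
$$|Y_k|\le M\exp\big(k\sqrt{3|s|\bar\tau}\big).$$

*Proof.* Let $\epsilon_j=Y_j-2Y_{j-1}+Y_{j-2}$. Since $|e^{-s\tau}-1|\le|s|\tau$, we have $|\epsilon_j|\le3|s|\bar\tau\max\{|Y_{j-1}|,|Y_{j-2}|\}$. Summing twice gives
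$$Y_h=Y_0+h(Y_0-Y_{-1})+\sum_{j=1}^h(h-j+1)\epsilon_j.$$
Put $q=\exp\sqrt{3|s|\bar\tau}$, so that $3|s|\bar\tau\le q-2+q^{-1}$. We have $|Y_{-1}|,|Y_0|\le M$. For $1\le h\le k$, induction gives
$$|Y_h|\le M\Big[1+(q-2+q^{-1})\sum_{j=1}^h(h-j+1)q^{j-1}\Big]=M\big[q^h-h(1-q^{-1})\big]\le Mq^h.\qquad∎$$

## IV. Amplification under Direct Tracking

### A. Fast Maneuvers

Let $\lambda_*=1.278\ldots$ be the solution of $\lambda=1+e^{-\lambda}$, and let $\mu=e^{\lambda_*}=3.591\ldots$. Define
$$S_l=1\quad(l\in\mathcal V_l),\qquad S_i=\sum_{j\in\mathcal N_i}|a_{ij}|S_j\quad(i\in\mathcal V_f).$$

**Theorem 1.** Under Assumption 1 and direct tracking, the following statements hold.

(i) If $\theta\ge\pi$, then $\gamma_i=S_i$. Moreover, for every $\bar\tau>0$ and Lebesgue-almost every choice of link delays in $[0,\bar\tau]$, we have $\sup_{\omega\in\mathbb R}|Y_i(\jmath\omega)|=S_i$.

(ii) In every formation, $S_i\ge\mu^{R_i}$.

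(iii) For every $\mu'>\mu$, there is an $N$ such that $S_k\le2N(\mu')^{R_k+1}$ for all agents $k\ge1$ of $\mathcal C_N$.

*Proof.* (i) By (3), $|Y_i(s)|\le S_i$ for $\operatorname{Re}s\ge0$. Equality holds if $e^{-s\tau_{ij}}$ is $-1$ on the edges with negative weight and $1$ on the others. For $\theta\ge\pi$, this is achieved with $s=\jmath\pi/\bar\tau$ and $\tau_{ij}\in\{0,\bar\tau\}$.

Almost every delay vector has rationally independent entries. By Kronecker's theorem, the curve $\omega\mapsto(e^{-\jmath\omega\tau_{ij}})_{ij}$ is then dense in the torus. Since $Y_i$ is a polynomial in these factors, the supremum is again $S_i$.

(ii) We have $e^z\ge|1+z|$ for all $z\ge-\lambda_*$. Indeed, $e^z\ge1+z$ always holds, while $e^z+1+z$ is increasing and vanishes at $-\lambda_*$.

Use the coordinates of Section III-A for the follower $i_0$ in question. The inequality $S_j\ge e^{\lambda_*x_j}$ holds for the leaders. If it holds for the neighbors of $i$, then (1) and (4) give
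$$S_i\ge e^{\lambda_*x_i}\sum_j|a_{ij}|\,|1+\lambda_*x_{ij}|\ge e^{\lambda_*x_i}\sum_ja_{ij}(1+\lambda_*x_{ij})=e^{\lambda_*x_i}.$$
At $i=i_0$, this is the claim.

(iii) Let $\lambda=\ln\mu'>\lambda_*$. As $N\to\infty$,
$$Ne^{-\lambda/N}+e^{-\lambda}-(N-1)\longrightarrow1-\lambda+e^{-\lambda}<0.$$
Fix $N$ for which the left side is negative. The bound $S_k\le2Ne^{\lambda(k/N+1)}$ holds for $1-N\le k\le0$, because $S_k\le2N$ there. By the choice of $N$, it is preserved by the recursion $S_k=(NS_{k-1}+S_{k-N})/(N-1)$. ∎

*Remark 1.* The argument for (i) is classical for delay-difference equations [11] and underlies the strong $H_\infty$ norm [12]. The new statements are the geometric bound (ii) and its optimality.

### B. Slow Maneuvers

When the delays are small, Theorem 1 uses high frequencies. Slow maneuvers reduce the exponent, but only to order $\sqrt\theta$. Let $\lambda_\theta\in(0,1)$ be the solution of $(1-\lambda)e^\lambda=e^{-\theta}$.

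**Theorem 2.** Under Assumption 1 and direct tracking, for every $\theta>0$,
$$\gamma_i\ge\cosh(\lambda_\theta R_i),\qquad \lambda_\theta\ge\frac{\sqrt{2\theta}}{1+\sqrt{2\theta}}. \tag{7}$$
Conversely, the agents $k\ge1$ of $\mathcal C_2$ satisfy $\gamma_k\le\exp(\sqrt{12\theta}\,R_k)$.

*Proof.* Take the test profile with $\lambda=\lambda_\theta$, and set
$$\tau_{ij}=\sigma^{-1}\ln(f_j/\ell_{ij}). \tag{8}$$
By Lemma 1, these delays lie in $[0,\bar\tau]$, and
$$\sum_ja_{ij}e^{-\sigma\tau_{ij}}f_j=\sum_ja_{ij}\ell_{ij}=f_i.$$
The profile equals one at the leaders, so (3) gives $Y_i(\sigma)=f_i$ for all $i$. In particular, $\gamma_{i_0}\ge\cosh(\lambda_\theta R)$.

The function $-\lambda-\ln(1-\lambda)$ is increasing, equals $\theta$ at $\lambda_\theta$, and is at most $\lambda^2/(2(1-\lambda))$. The last expression is at most $\theta$ at $\lambda=\sqrt{2\theta}/(1+\sqrt{2\theta})$. This proves (7).

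The converse is Lemma 2 with $Y_{-1}=Y_0=1$ and $k=2R_k$. ∎

*Remark 2.* The delays (8) depend on the nominal positions but not on the weights, so one delay pattern defeats all admissible weights at once. The theorem also answers the opening question. For a fixed tolerated gain greater than one and small $\theta$, the largest possible reach under direct tracking is of order $(\sigma\bar\tau)^{-1/2}$.

## V. Amplification under Linear Filtering

### A. Lower Bound for All Filters

A follower may try to suppress the amplification by smoothing its inputs. We allow different filters on all edges, of any order, and with coupling between the coordinate axes.

**Assumption 2.** Each $F_{ij}$ is stable (it belongs to $H_\infty$), is holomorphic near the disc $|s|\le\sigma$, and satisfies $F_{ij}(0)=a_{ij}I_d$. On this disc, $\sum_{j\in\mathcal N_i}\|F_{ij}(s)\|\le K$ for every follower $i$.

Necessarily $K\ge\sum_j|a_{ij}|\ge1$. If the followers are drawn from a finite library of stable rational designs, then $\sigma$ and $K$ can be chosen independently of the size of the formation. Known delays can be included in $F_{ij}$.

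The choice (8) no longer works, because undoing the lag of a filter could require negative delays. We instead treat the frequency and the product of frequency and delay as two independent complex variables. The next lemma transfers a bound from their physical values to nonphysical ones.

**Lemma 3.** Let $U(u,z)$ be holomorphic near the bidisc $|u|,|z|\le1$, with $|U|\le e^H$ on it and $H\ge0$. Suppose that $\gamma\ge1$ and
$$|U(\jmath\xi,\jmath\xi w)|\le\gamma\qquad\text{for all }\xi,w\in[-1,1].$$
Then $|U(0,z)|\le2\gamma e^{6H|z|}$ for $|z|\le1$.

*Proof.* The cases $z=0$ and $|z|\ge1/6$ are immediate. Otherwise put $\eta=4|z|\in(0,1)$.

Fix $w\in[-1,1]$, and let $\phi(u)=U(u,uw)$. The imaginary axis cuts the unit disc into two half-discs. On each of them,
$$\psi(u)=\frac2\pi\arctan\frac{2|\operatorname{Re}u|}{1-|u|^2}=\frac2\pi\left|\arg\frac{1+\jmath u}{1-\jmath u}\right|$$
is harmonic, with boundary value $0$ on the diameter and $1$ on the arc. The subharmonic function $\ln|\phi|-\ln\gamma-H\psi$ is bounded above and has nonpositive boundary values except possibly at $\pm\jmath$. The maximum principle allows finitely many such exceptional points [13], so this function is nonpositive. Since $\psi(u)\le\frac4\pi\arctan|u|\le\frac4\pi|u|$, we obtain
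$$|U(u,uw)|\le\Gamma:=\gamma e^{4H\eta/\pi}\qquad(|u|\le\eta,\ -1\le w\le1).$$

Expand $U=\sum_{h\ge0}U_h$ into homogeneous polynomials of degree $h$. Then $\phi(u)=\sum_hU_h(1,w)u^h$, and Cauchy's estimate gives $|U_h(1,w)|\le\Gamma\eta^{-h}$ on $[-1,1]$.

By Chebyshev's extremal theorem, the coefficient of $w^h$ in a polynomial of degree at most $h$ is at most $2^h$ times its maximum modulus on $[-1,1]$. For $U_h(1,w)$, this coefficient is $U_h(0,1)$. Hence
$$|U(0,z)|\le\sum_{h\ge0}\Gamma\Big(\frac{2|z|}{\eta}\Big)^h=2\Gamma\le2\gamma e^{6H|z|}.\qquad∎$$

**Theorem 3.** Under Assumptions 1 and 2, with $0<\theta\le1$,
$$\gamma_i\ge\frac14\exp\left(\frac{\theta R_i^2}{96K\ln(eK)\,L_i}\right). \tag{9}$$
A gain of this size occurs for a sinusoid of frequency at most $\sigma$, and for delays that are equal on all links entering the same follower.

*Proof.* Fix $i_0$, with reach $R$ and depth $L$. Put
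$$H=L\ln(eK),\qquad \lambda=\frac{\theta R}{48KH},\qquad z_*=\frac{4K\lambda^2}{\theta}.$$
Since $R\le H$, we have $\lambda\le\theta/(48K)$. Thus $\lambda<1$, $K\lambda^2\le\frac12$, and $z_*\le1$.

Take the test profile with this $\lambda$. By Lemma 1,
$$\sum_ja_{ij}f_j=(1+\epsilon_i)f_i,\qquad|\epsilon_i|\le K\lambda^2. \tag{10}$$
Hence $b_i=\ln(1+\epsilon_i)/(2K\lambda^2)$ lies in $[-1,1]$. Define $Z_l=\nu$ for the leaders, and
$$Z_i(u,z)=e^{-\theta(u+b_iz)/2}\sum_{j\in\mathcal N_i}F_{ij}(\sigma u)Z_j(u,z) \tag{11}$$
for the followers. The function $U=\nu^TZ_{i_0}$ is holomorphic near the closed unit bidisc. It has three properties.

First, the exponential factor in (11) has modulus at most $e$ on the bidisc. Induction gives $\|Z_i\|\le(eK)^{L_i}$, so $|U|\le e^H$.

Second, for $\xi,w\in[-1,1]$, we have $Z_i(\jmath\xi,\jmath\xi w)=Y_i(\jmath\sigma\xi)\nu$ under the admissible delays
$$\tau_{ij}=\tfrac12\bar\tau(1+b_iw).$$
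Let $\gamma$ be the maximum of $\|Y_{i_0}(\jmath\sigma\xi)\|$ over these $\xi$ and $w$. Then $|U(\jmath\xi,\jmath\xi w)|\le\gamma\le\gamma_{i_0}$. Also $\gamma\ge1$, since $Y_{i_0}(0)=I_d$.

Third, at $(u,z)=(0,z_*)$, the exponential factor equals $(1+\epsilon_i)^{-1}$. By (10), $Z_i(0,z_*)=f_i\nu$ for every $i$. Thus $U(0,z_*)=\cosh(\lambda R)$.

Lemma 3 now yields
$$\tfrac12e^{\lambda R}\le2\gamma\exp(24KH\lambda^2/\theta)=2\gamma e^{\lambda R/2}.$$
Therefore $\gamma\ge\frac14e^{\lambda R/2}$, which is (9). ∎

For fixed $\theta$ and $K$, the growth is thus exponential in the reach whenever the depth is at most a fixed multiple of the reach. The same argument applies when the links are perfect but the agents respond at slightly different speeds.

**Corollary 1.** Let Assumption 1 hold with $\sum_j|a_{ij}|\le K$ for every follower. Suppose that there are no delays and that
$$T_i\dot p_i=-p_i+\sum_ja_{ij}p_j.$$
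For every $T>0$, $0<\rho\le1$, and follower $i_0$ of reach $R$ and depth $L$, there are time constants $T_i\in[T,(1+\rho)T]$ such that
$$\|Y_{i_0}\|_{H_\infty}\ge\frac14\exp\left(\frac{\rho R^2}{384K\ln(eK)\,L}\right).$$

*Proof.* Repeat the preceding proof with $F_{ij}=a_{ij}I_d$, $\sigma=1/(4T)$, $\theta=\rho/4$, and $b_i=\epsilon_i/(2K\lambda^2)$. Replace the exponential factor in (11) by
$$\big[1+u/4+\theta(u+b_iz)/2\big]^{-1}.$$
Its modulus on the bidisc is at most $2<e$. At $(0,z_*)$, it equals $(1+\epsilon_i)^{-1}$. At $(\jmath\xi,\jmath\xi w)$, it equals $(1+\jmath\sigma\xi T_i)^{-1}$ with $T_i=T+\frac12\rho T(1+b_iw)$. All three properties of $U$ therefore persist. ∎

### B. Filter Design for the Followers

The exponent in (9) is of order $\theta$, whereas that in (7) is of order $\sqrt\theta$. This improvement can be achieved. The undelayed recursion (6) has a double characteristic root, and we use filters to split it. Let
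$$\alpha(s)=\frac{2\sigma}{s+2\sigma}.$$

**Theorem 4.** For the followers $(k,l)$ of $\mathcal C_2$ with $k\ge1$, replace the weights $2$ and $-1$ by the filters $\alpha+\alpha^2$ and $-\alpha^3$. Then Assumption 2 holds with $K=14$, and for all delays in $[0,\bar\tau]$,
$$\|Y_k\|_{H_\infty}\le3\exp(24\,\theta R_k).$$

*Proof.* We have $|\alpha|\le2$ on $|s|\le\sigma$, which gives $K=2+4+8$.

Let $\operatorname{Re}s\ge0$. Then $|\alpha|\le1$ and $s\alpha=2\sigma(1-\alpha)$. Hence $|\alpha(e^{-s\tau}-1)|\le2\theta|1-\alpha|$ for $\tau\in[0,\bar\tau]$. The residual
$$\epsilon_j=Y_j-(\alpha+\alpha^2)Y_{j-1}+\alpha^3Y_{j-2}$$
therefore satisfies $|\epsilon_j|\le6\theta|1-\alpha|\max\{|Y_{j-1}|,|Y_{j-2}|\}$.

Put $g_h=\alpha^h(1+\alpha+\dots+\alpha^h)$, so that $|(1-\alpha)g_h|\le2$. Solving the recursion from $Y_{-1}=Y_0=1$ gives
$$Y_k=\alpha^k+\alpha^2(1-\alpha)g_{k-1}+\sum_{j=1}^kg_{k-j}\epsilon_j.$$
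Consequently,
$$|Y_k|\le3+12\theta\sum_{j=1}^k\max\{|Y_{j-1}|,|Y_{j-2}|\}.$$
Induction gives $|Y_k|\le3(1+12\theta)^k$, and $k=2R_k$. ∎

The depth in the denominator of (9) is also necessary. Additional layers can form a low-pass filter that works in spite of their own uncertain delays.

**Theorem 5.** There is an absolute constant $C$ with the following property. For all $0<\theta\le1$, $R\ge1$, and $L\ge CR$, there is a formation satisfying Assumptions 1 and 2 with $K=3$, in which some nominal positions coincide. It has a follower $i$ with $R_i\ge R$ and $L_i\le L$ such that, for all delays in $[0,\bar\tau]$,
$$\|Y_i\|_{H_\infty}\le CR\exp(C\theta R^2/L).$$

*Proof.* A *block* consists of $d+1$ agents at the nominal leader positions of $\mathcal C_2$. Agents at the same position in different blocks are called *twins*. We form a sequence of blocks, starting with the leaders. Each later agent has the whole preceding block as neighbors, but uses nonzero filters only on twins. The last block takes the place of the leaders in a copy of $\mathcal C_2$ under direct tracking.

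Put $k=\lceil2R\rceil$, $A=k\sqrt{3\theta}$, and $u=s/\sigma$, where $\operatorname{Re}s\ge0$. Let $P(s)$ be the largest modulus of the transfer functions of the agents in the last block. Lemma 2 and (6) give
$$|Y_k(s)|\le P(s)\min\big\{(2k+1)e^{A\sqrt{|u|}},\ 3^k\big\}. \tag{12}$$
We build the sequence from two kinds of stages.

A *lag* is one block that applies $\alpha$. Its transfer modulus is at most one, and is at most $2/\sqrt5$ for $|u|\ge1$.

A *comb of order* $q\ge2$ consists of $q$ blocks. The first $q-1$ apply $e^{-u}$. Each agent in the last block applies $\frac12e^{-u}$ to its preceding twin. Through one extra edge, it also applies $\frac12$ to its twin in the block that feeds the comb. Including the unknown delays, the transfer function along each family of twins is
$$\tfrac12e^{-s\tau_0}(1+e^{-q'u}),\qquad q'=q+\sigma(\tau_1+\dots+\tau_q-\tau_0)\in[q/2,2q].$$
Its modulus is at most one. If $1\le q|u|\le2$, then $v=q'u$ lies in the compact set $\{\operatorname{Re}v\ge0,\ \frac12\le|v|\le4\}$. This set contains no point of $2\pi\jmath\mathbb Z$. The modulus is then at most $e^{-c_0}$, for an absolute constant $c_0>0$.

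All these followers satisfy Assumption 2 with $K=3$. Given $G\ge1$, let $J$ be the least nonnegative integer with $A2^{-J/2}\le G$. Use $10k$ lags and, for each $j=1,\dots,J$, use
$$n_j=\lceil A2^{(1-j)/2}/c_0\rceil$$
combs of order $2^j$. There are three ranges of $|u|$.

- If $|u|\ge1$, then $P\le(2/\sqrt5)^{10k}\le3^{-k}$.
- If $2^{-j}\le|u|\le2^{1-j}$ with $1\le j\le J$, then $P\le e^{-c_0n_j}\le e^{-A\sqrt{|u|}}$.
- If $|u|\le2^{-J}$, then $P\le1$ and $A\sqrt{|u|}\le G$.

By (12), $\|Y_k\|_{H_\infty}\le(2k+1)e^G\le7Re^G$.

It remains to count the layers. If $J\ge1$, its minimality gives $A2^{(1-j)/2}>G\ge1$ for $j\le J$. Thus $n_j\le(1+c_0^{-1})A2^{(1-j)/2}$ and $2^{J/2}<\sqrt2A/G$. It follows that
$$\sum_{j=1}^Jn_j2^j\le7(1+c_0^{-1})A^2/G.$$
This also holds for $J=0$. The lags and the chain add at most $11k+1$ to the depth. The total depth is therefore at most $C_0(R+\theta R^2/G)$, with $C_0$ absolute.

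For $L\ge2C_0R$, choose $G=1+2C_0\theta R^2/L$. The depth is then at most $L$, and the claim follows with $C=\max\{2C_0,7e\}$. ∎

*Remark 3.* Coincident positions are only a convenience. Every follower has $d+1$ affinely independent neighbors, so a small perturbation of the positions can be compensated in (1) by adding small constants to the filters. After a rescaling, this changes the reach, $K$, and the gain by arbitrarily small amounts.

## VI. Numerical Examples

The values below are calculated from the preceding formulas.

For the six-agent formation in [1, Fig. 1], the constraints are
$$r_4=-r_1+\tfrac32r_2+\tfrac12r_3,\qquad r_5=-r_2+r_3+r_4,\qquad r_6=-r_3+\tfrac12r_4+\tfrac32r_5.$$
Hence $(S_4,S_5,S_6)=(3,5,10)$. Under direct tracking, follower 6 has $H_\infty$ gain $1$ without delays and gain $10$ for almost all delays.

Equal delays are not harmless either. On $\mathcal C_2$, let every link have delay $\tau$, and take $\omega=\pi/\tau$. Then (6) becomes $Y_k=-2Y_{k-1}+Y_{k-2}$, which gives $Y_{10}=3363$ at reach five.

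Finally, let $\sigma=1\ \mathrm{s}^{-1}$ and $\bar\tau=20$ ms, so that $\lambda_\theta>0.186$. By Theorem 2, every multi-layer formation under direct tracking has maneuver gain above $50$ at reach $25$, and above $5000$ at reach $50$.

## VII. Conclusion

Displacement constraints spare the followers all knowledge of the maneuver parameters. On a multi-layer graph with uncertain delays, they also limit the size of the formation. Under direct tracking, the worst-case gain is exponential in the distance from the leaders, whatever the graph and weights. For $\theta\le1$, uniformly bounded linear filters can reduce the exponent to order $\theta R^2/L$, but no further.

The upper bounds concern formations chosen by the designer, and a prescribed shape may perform worse. The exact constants for slow maneuvers remain open, as does the behavior of slow maneuvers under random delays.

## VIII. Appendix

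### A. Two-Way Communication

The same constraints cause no exponential growth if information also flows backward. Let $W=[W_{fl}\ \ W_{ff}]$ be the matrix defined by $(Wy)_i=y_i-\sum_ja_{ij}y_j$ for $i\in\mathcal V_f$, and let $B=W^TW$. Suppose that the followers know their positions and apply
$$\dot p_i(t)=-\kappa\sum_jB_{ij}\,p_j(t-\tau_{ij}),\qquad \kappa>0,\quad\tau_{ii}=0. \tag{13}$$
Only agents that share a constraint communicate. Since $W_{ff}$ is unit triangular, $B_{ff}=W_{ff}^TW_{ff}$ is positive definite. For fixed leaders, the equilibrium of (13) is exactly the configuration that satisfies the constraints. Let $\|B\|_\infty$ denote the largest absolute row sum of $B$.

**Lemma 4.** If $\kappa\bar\tau\|B\|_\infty\le\frac12$, then (13) is exponentially stable for all delays in $[0,\bar\tau]$. Its transfer functions satisfy $\frac1n\sum_i|Y_i(s)|^2\le16$ for $\operatorname{Re}s\ge0$.

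*Proof.* This is a standard small-gain argument. Put $\Delta_{ij}=B_{ij}(1-e^{-s\tau_{ij}})/s$, extended continuously to $s=0$. Since $B$ is symmetric and $|\Delta_{ij}|\le\bar\tau|B_{ij}|$, we have $\kappa\|\Delta\|\le\frac12$. Also $\|s(sI+\kappa B_{ff})^{-1}\|\le1$ for $\operatorname{Re}s\ge0$.

The characteristic matrix $sI+\kappa B_{ff}-\kappa s\Delta_{ff}$ is therefore nonsingular on the closed right half-plane. This proves stability of the retarded system.

Write $Y=\mathbf 1+E$, where $E$ vanishes on the leaders. Since $B\mathbf 1=0$,
$$(sI+\kappa B_{ff})E_f=s(\kappa\Delta Y-\mathbf 1)_f.$$
Hence $\|E\|\le\frac12\|Y\|+\sqrt n$, which gives $\|Y\|\le4\sqrt n$. ∎

The lemma bounds amplification only. The response of (13) may be slow.

### B. Scope and Further Comparison

(i) *Known and unknown delays.* Suppose that $\tau_{ij}=t_i-t_j$, with $t_l=0$ for the leaders. Then direct tracking gives $Y_i=e^{-st_i}$. Exact time stamps and buffering can enforce this pattern, much as synchronized updates help in platoons [14]. Theorem 3 applies to whatever interval of timing uncertainty remains. Corollary 1 concerns physical lags, which time stamps do not equalize.

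(ii) *Model class.* The lower bounds concern (2), (3), and the law in Corollary 1. They do not cover general nonlinear or time-varying redesigns, matrix-valued static weights, broadcast maneuver parameters, or the co-follower groups of [1].

(iii) *Techniques.* Lemma 3 combines the two-constants theorem [13] with the classical method of bounding homogeneous components by polynomial inequalities, as in the work of Hartogs and Siciak [15]. The factorization in Theorem 4 is a spatial analogue of serial consensus [16]. The combs in Theorem 5 adapt Ingham's construction of rapidly decaying Fourier transforms from products of averaging filters [17].

## References

[1] X. Fang, L. Xie, and X. Li, "Integrated relative-measurement-based network localization and formation maneuver control (extended version)," arXiv:2310.18801, 2023.

[2] S. Zhao, "Affine formation maneuver control of multiagent systems," *IEEE Trans. Autom. Control*, vol. 63, no. 12, 2018.

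[3] Y. Xu, S. Zhao, D. Luo, and Y. You, "Affine formation maneuver control of high-order multi-agent systems over directed networks," *Automatica*, vol. 118, 109004, 2020.

[4] Y. Diao, Z. Lin, M. Fu, and H. Zhang, "A new distributed localization method for sensor networks," arXiv:1301.2648, 2013.

[5] P. Seiler, A. Pant, and K. Hedrick, "Disturbance propagation in vehicle strings," *IEEE Trans. Autom. Control*, vol. 49, no. 10, 2004.

[6] H. Hao and P. Barooah, "Decentralized control of large vehicular formations: Stability margin and sensitivity to external disturbances," arXiv:1108.1409, 2011.

[7] R. H. Middleton and J. H. Braslavsky, "String instability in classes of linear time invariant formation control with limited communication range," *IEEE Trans. Autom. Control*, vol. 55, no. 7, 2010.

[8] A. Farnam and A. Sarlette, "Towards a comprehensive impossibility result for string stability," arXiv:1804.04858, 2018.

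[9] H. G. Tanner, G. J. Pappas, and V. Kumar, "Leader-to-formation stability," *IEEE Trans. Robot. Autom.*, vol. 20, no. 3, 2004.

[10] Z. Li, G. Leus, and R. T. Rajan, "Multicluster design and control of large-scale affine formations," arXiv:2603.27020, 2026.

[11] C. E. Avellar and J. K. Hale, "On the zeros of exponential polynomials," *J. Math. Anal. Appl.*, vol. 73, 1980.

[12] S. Gumussoy and W. Michiels, "Fixed-order H-infinity control for interconnected systems using delay differential algebraic equations," *SIAM J. Control Optim.*, vol. 49, no. 5, 2011.

[13] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[14] X. Liu, A. Goldsmith, S. S. Mahal, and J. K. Hedrick, "Effects of communication delay on string stability in vehicle platoons," in *Proc. IEEE Intell. Transp. Syst. Conf.*, 2001.

[15] J. Siciak, "On some extremal functions and their applications in the theory of analytic functions of several complex variables," *Trans. Amer. Math. Soc.*, vol. 105, 1962.

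[16] J. Hansson and E. Tegling, "A closed-loop design for scalable high-order consensus," in *Proc. IEEE Conf. Decis. Control*, 2023.

[17] A. E. Ingham, "A note on Fourier transforms," *J. London Math. Soc.*, vol. 9, 1934.
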